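# Filter design under magnitude constraints: a short proof of the finite dimensional formulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rossignol, Scorletti and Fromion reduced the design of a stable, minimum phase filter under rational magnitude bounds to finitely many Linear Matrix Inequalities (LMIs). Their proof invokes the Kalman Yakubovich Popov (KYP) lemma and the losslessness of (D,G) scaling. This note gives a short, self-contained proof which assumes neither. The KYP step is removed by adding εI to two matrices. The matrix completion step behind (D,G) scaling is replaced by one congruence.

The statement itself needs a correction. The strict LMIs characterize bounds which remain strict at the endpoints of the (bounded) frequency intervals, provided the realizations have no hidden mode at zero. A first order example shows that the printed version, with open intervals, is false. For open intervals, bounded or not, an exact formulation is proved with different LMIs.

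**Keywords** Filter design, Linear Matrix Inequalities, generalized KYP lemma, (D,G) scaling.

## 1 Introduction

### 1.1 Problem interest

Choosing a weighting function for H∞ control amounts to fitting the magnitude of a low order transfer function between given curves. There is one constraint per frequency, and the poles are unknown. The main result of Rossignol, Scorletti and Fromion [10, Theorem 3.2] turns this into a finite convex problem, without gridding and without fixing the poles. Its hardest step is imported from the theory of the structured singular value. The purpose here is to obtain the whole result from basic linear algebra and convexity.

### 1.2 Review of some previous proofs

The proof in [10] has three ingredients:

- spectral factorization, as in the FIR design of Wu, Boyd and Vandenberghe [12];
- the KYP lemma, for the positivity of the squared magnitudes;
- the losslessness theorem of Meinsma, Shrivastava and Fu [7], for each frequency interval.

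For the whole frequency axis, short proofs of the KYP lemma are due to Rantzer [9] and to Balakrishnan and Vandenberghe [1]. See [11] for a recent treatment. The pattern is to separate two convex sets and to split a positive semidefinite matrix into rank one terms, each attached to one frequency.

On an interval, the splitting is harder. Iwasaki, Meinsma and Fu [6] and Iwasaki and Hara [5] base it on the following fact:

$$Y_1Y_1^*\le Y_2Y_2^*,\quad Y_1Y_2^*+Y_2Y_1^*=0\quad\Longrightarrow\quad Y_1=Y_2\Gamma\ \text{ for some }\Gamma=-\Gamma^*,\ \|\Gamma\|\le1. \tag{1}$$

The data determine only part of Γ. The rest must be completed under a norm constraint and a symmetry constraint at once.

The simplest complete treatments known to me are those of Ebihara [3] and of Chao and Vandenberghe [2]. Ebihara proves a structured norm preserving dilation result. Chao and Vandenberghe [2, Appendix B] reach (1) in three stages. They construct a unitary factor from singular value decompositions, then a factor which is both unitary and skew Hermitian, and finally reduce the inequality to an equality by adding columns.

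### 1.3 Proposed approach and contributions

The proof below makes two simplifications.

1. **No completion problem is solved.** On a half-line, the vectors which would require a completion belong to an endpoint and can be left as they are. On the other vectors, the congruence (12) gives the splitting and locates the frequencies in the same step. Fact (1) is not used. It follows as a corollary.
2. **The classical KYP lemma is not needed.** Its two multipliers can always be taken equal to zero.

The only outside facts used are the separation of convex sets, the spectral theorem, the fundamental theorem of algebra and compactness.

The separation argument is standard. Factoring the dual matrix with one block of full column rank is a device from the proof of the classical KYP lemma in [1]. The point added here is that, in half-line coordinates, this device handles the interval constraint with no further work.

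Theorem 3.1 below keeps the LMIs of [10], for any order, any number of upper and lower rational bounds, and realizations which need not be minimal. It differs from the printed statement in two respects: the bounds include the endpoints, and hidden modes at zero are excluded. Section 5 shows that neither correction can be dropped. Theorem 4.1 keeps the open intervals and changes the LMIs instead.

### 1.4 Paper outline

Section 2 fixes the problem. Section 3 treats one bound and then the general case. Section 4 deals with open intervals, and Section 5 tests the hypotheses on examples. The complete proof of the main theorem occupies Appendices A to D.

### 1.5 Notations

The conjugate transpose of $M$ is $M^*$. The notation $M>0$ ($M\ge0$) means Hermitian positive definite (semidefinite). A nonzero real polynomial is *Hurwitz* if all its roots have negative real part. An integer $n\ge1$ is fixed. For a real symmetric matrix $X$ of size $n+1$, put

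$$v(s)=[\,s^n\ \cdots\ s\ \ 1\,]^T,\qquad p_X(\omega)=v(j\omega)^*Xv(j\omega).$$

Then $p_X$ is a real even polynomial of degree at most $2n$, and its coefficient of $\omega^{2n}$ is $X_{11}$.

## 2 Problem statements

### 2.1 Filter design under magnitude constraints

A filter is *admissible* if it is proper, stable, minimum phase and of order at most $n$. Equivalently, $F=N/D$ with $N$, $D$ Hurwitz and $\deg N\le\deg D\le n$.

For $k=1,\dots,K$, let $W_k$ be a real rational function, finite and positive on $(a_k,b_k)$, where $0\le a_k<b_k$. Set $\sigma_k=1$ if $W_k$ is an upper bound and $\sigma_k=-1$ if it is a lower bound. The $k$th constraint is

$$\sigma_k\big(|F(j\omega)|-W_k(\omega)\big)<0. \tag{2}$$

At a finite endpoint, $W_k$ denotes its limit in $[0,+\infty]$.

### 2.2 Linear fractional data

Outside Section 4, the $b_k$ are finite, as the formulas of [10] require. The change of variable of [10],

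$$\omega_k(\delta)=b_k\,\frac{1+\delta a_k}{1+\delta b_k},$$

maps $[0,+\infty]$ onto $[a_k,b_k]$, sending $0$ to $b_k$ and $+\infty$ to $a_k$. As in [10], take complex matrices such that, for all $\delta>0$, the matrix $I-\delta\mathcal A_k$ is invertible and

$$\mathcal D_k+\delta\,\mathcal C_k(I-\delta\mathcal A_k)^{-1}\mathcal B_k=\begin{bmatrix}W_k(\omega)\,v(j\omega)\\ v(j\omega)\end{bmatrix},\qquad\omega=\omega_k(\delta). \tag{3}$$

**Assumption (H)** *No realization (3) has a hidden mode at zero. That is, $[\mathcal A_k\ \ \mathcal B_k]$ has full row rank and $\ker\mathcal A_k\cap\ker\mathcal C_k=\{0\}$.*

This holds whenever $\mathcal A_k$ is invertible, and whenever the realization is minimal.

Finally, $(A_b,B_b,C_b,D_b)$ is the shift realization of $v$ used in [10]. For $x\in\mathbb C^n$ and $u\in\mathbb C$,

$$A_bx+B_bu=(u,x_1,\dots,x_{n-1})^T,\qquad C_bx+D_bu=(x_n,\dots,x_1,u)^T.$$

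In particular, $[C_b\ \ D_b]$ is a permutation matrix.

## 3 Proposed approach to filter design under magnitude constraints

### 3.1 Simplified formulation

Consider one bound and drop the index $k$.

#### Semi infinite dimensional formulation

The unknowns are the squared magnitudes of $N$ and $D$. The polynomials are recovered by classical spectral factorization.

**Lemma 3.1** *If $p_X>0$ on $\mathbb R$, then $p_X(\omega)=|h(j\omega)|^2$ for a Hurwitz polynomial $h$ of degree $\frac12\deg p_X$.*

**Proof** See Appendix A.

The function $w=W/(1+W)$ extends continuously to $[a,b]$, with values in $[0,1]$. For real symmetric $X_N$ and $X_D$, define the continuous function

$$g=\sigma\big((1-w)^2p_{X_N}-w^2p_{X_D}\big)\qquad\text{on }[a,b].$$

If $p_{X_N}(\omega)=|N(j\omega)|^2$ and $p_{X_D}(\omega)=|D(j\omega)|^2>0$, then

$$F=N/D\text{ satisfies (2) at }\omega\iff g(\omega)<0. \tag{4}$$

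This remains true where $W=+\infty$, that is, where $w=1$.

#### Equivalent finite dimensional formulation

The next lemma carries the difficulty. Its statement is a half-line form of the known results [5, 6, 7]. The contribution lies in its proof.

**Lemma 3.2** *Let $E,G\in\mathbb C^{m\times q}$, let $\Theta\in\mathbb C^{q\times q}$ be Hermitian, and set*

$$\mathcal K=\{z\in\mathbb C^q:\ Ez=0,\ \text{ or }\ Gz=\lambda Ez\text{ for some real }\lambda\ge0\}.$$

*The following are equivalent.*

*(i) $z^*\Theta z<0$ for every nonzero $z\in\mathcal K$.*

*(ii) Some complex matrix $P$ satisfies $P+P^*>0$ and $\Theta+E^*PG+G^*P^*E<0$.*

**Proof** See Appendix B.

**Lemma 3.3** *Assume (H), and fix real symmetric $X_N$, $X_D$. Then $g<0$ on $[a,b]$ if and only if some complex matrix $P$ satisfies*

$$P+P^*>0,\qquad\sigma\begin{bmatrix}\mathcal C^*\\ \mathcal D^*\end{bmatrix}\begin{bmatrix}-X_D&0\\0&X_N\end{bmatrix}\begin{bmatrix}\mathcal C&\mathcal D\end{bmatrix}+\begin{bmatrix}\mathcal A^*P^*+P\mathcal A&P\mathcal B\\ \mathcal B^*P^*&0\end{bmatrix}<0. \tag{5}$$

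**Proof** See Appendix C.

**Interpretation** With $E=[I\ \ 0]$ and $G=[\mathcal A\ \ \mathcal B]$, the set $\mathcal K$ consists of one line for each frequency in $[a,b]$. The endpoints $b$ and $a$ correspond to $\ker E$ and $\ker G$. This is why the strict LMI also constrains the endpoints.

### 3.2 General formulation

Write $(5)_k$ for (5) with the data of the $k$th bound and a multiplier $P_k$. Conditions (6) and $(5)_k$ are the LMIs (23)–(26) of [10].

**Theorem 3.1** *Let the intervals be bounded and assume (H). The following are equivalent.*

*(i) Some admissible filter satisfies (2) on $[a_k,b_k]$ for every $k$.*

*(ii) There are real symmetric matrices $X_N,X_D,P_N,P_D$ and complex matrices $P_1,\dots,P_K$ such that $(5)_k$ holds for every $k$, and*

$$\begin{bmatrix}C_b^T\\ D_b^T\end{bmatrix}X\begin{bmatrix}C_b&D_b\end{bmatrix}+\begin{bmatrix}A_b^TP+PA_b&PB_b\\ B_b^TP&0\end{bmatrix}>0 \tag{6}$$

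*holds for $(X,P)=(X_N,P_N)$ and for $(X,P)=(X_D,P_D)$.*

*(iii) There are real matrices $X_N>0$, $X_D>0$ and complex matrices $P_1,\dots,P_K$ such that $(5)_k$ holds for every $k$.*

*Every solution of (ii) or (iii) yields a filter $F=N/D$ as in (i), where $N$ and $D$ are Hurwitz and*

$$|N(j\omega)|^2=p_{X_N}(\omega),\qquad|D(j\omega)|^2=p_{X_D}(\omega). \tag{7}$$

**Proof** See Appendix D.

**Computation** By (iii), the variables $P_N$ and $P_D$ can be deleted without affecting feasibility.

**Remark** If there are only upper bounds, (i) may equally be read on the open intervals. Indeed, an admissible $F$ has no zero on the imaginary axis, so if $F$ meets the bounds on the open intervals then $F/2$ meets them on the closed ones. Under (H), this gives [10, Theorem 3.1] as printed.

## 4 Filter design on open intervals

This section is not needed for Theorem 3.1. It shows that the design problem exactly as posed in [10] also has a finite convex formulation. The tool is the classical sum of squares description of polynomials nonnegative on a half-line. For its use in optimization and filter design, see [8, 4]. Here $b_k=+\infty$ is allowed, and no realization is involved.

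For a real polynomial $r$ with a prescribed degree bound $d$, put $\mu(t)=(1,t,\dots,t^d)^T$. Consider the following condition on a scalar $\varepsilon$ and real symmetric matrices $S_0$, $S_1$:

$$\varepsilon>0,\quad S_0\ge0,\quad S_1\ge0,\qquad(1+t)^dr(t)-\varepsilon t^d\equiv\mu(t)^T(S_0+tS_1)\mu(t). \tag{8}$$

It consists of LMIs and linear equations in $\varepsilon$, $S_0$, $S_1$ and the coefficients of $r$.

Write $W_k=\alpha_k/\beta_k$ with coprime real polynomials, and set

$$d_k=2n+2\max(\deg\alpha_k,\deg\beta_k),\qquad f_k=\sigma_k\big(\alpha_k^2\,p_{X_D}-\beta_k^2\,p_{X_N}\big),$$

$$r_k(t)=\begin{cases}(1+t)^{d_k}f_k\!\left(\dfrac{a_k+b_kt}{1+t}\right)&\text{if }b_k<+\infty,\\[2mm] f_k(a_k+t)&\text{if }b_k=+\infty.\end{cases}$$

Each $r_k$ is a polynomial of degree at most $d_k$ which depends linearly on $(X_N,X_D)$.

**Theorem 4.1** *The following are equivalent.*

*(i) Some admissible filter satisfies (2) on $(a_k,b_k)$ for every $k$.*

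*(ii) There are real symmetric $X_N$, $X_D$ with $(X_D)_{11}>0$, $p_{X_N}(0)>0$ and $p_{X_D}(0)>0$, such that (8) is solvable for each of $p_{X_N}$, $p_{X_D}$ (with $d=2n$) and for each $r_k$ (with $d=d_k$).*

*A filter is again obtained from (7).*

**Proof** See Appendix E.

## 5 Applications

### 5.1 Two adjacent intervals

Take $n=1$, and require $|F(j\omega)|<1$ on $(1,2)$ and $|F(j\omega)|>1$ on $(2,3)$. The intervals are disjoint, so the consistency assumption of [10] holds. The admissible filter

$$F(s)=\frac{2s+2}{s+4},\qquad|F(j\omega)|^2-1=\frac{3(\omega^2-4)}{\omega^2+16},$$

meets both requirements.

Yet the LMIs are infeasible, whichever realizations (3) are used. The lower right entry of $(5)_1$ gives $p_{X_N}(2)<p_{X_D}(2)$. Testing $(5)_2$ on the vectors $z(\delta)$ of Appendix C gives $p_{X_N}>p_{X_D}$ on $(2,3)$. This contradicts continuity. Thus [10, Theorem 3.2] is false with open intervals.

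### 5.2 Realizations of the bounds

Some assumption on the realizations is unavoidable. Append a state whose rows and columns in $\mathcal A,\mathcal B,\mathcal C$ are zero. Then (3) is unchanged, but the large matrix in (5) has a zero diagonal entry, so (5) is infeasible.

Assumption (H) is nevertheless mild for the construction of [10]. Its star products give a block triangular $\mathcal A$. A factor with state matrix $A_0$, written in $\omega$ or in $1/\omega$, contributes respectively the diagonal block

$$-b(I-aA_0)(I-bA_0)^{-1}\qquad\text{or}\qquad(A_0-aI)(I-A_0/b)^{-1}.$$

For the two copies of $v$, the matrix $A_0=jA_b$ is nilpotent and the block is invertible. Hence $\mathcal A$ is invertible as soon as the representation of $W$ is also well posed at $a$. This covers the H∞ example of [10].

Assumption (H) also holds if the representation of $W$ is minimal, even when $W$ has a pole at $a$. The multiplicity of the eigenvalue $0$ of $\mathcal A$ then equals the order of that pole, so none of these modes is hidden. This covers negative powers of $\omega$ on $(0,b)$.

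## 6 Conclusion

With endpoints included and under (H), the exactness of the LMIs of [10] follows from one separation, one congruence and a pairing of polynomial roots. Neither the KYP lemma nor a dilation lemma is required, and two of the matrix variables are redundant. The problem on open intervals is also finite dimensional and convex, but it needs different LMIs.

## A Proof of Lemma 3.1

The polynomial $q(s)=v(-s)^TXv(s)$ is real and even, and $q(j\omega)=p_X(\omega)>0$. Its roots therefore avoid the imaginary axis. Counted with multiplicity, they are invariant under $s\mapsto-s$ and $s\mapsto\bar s$.

Let $h_0$ be the monic polynomial formed from the roots in the left half-plane. It is real, and $q(s)=c\,h_0(s)h_0(-s)$ for a constant $c$. Setting $s=0$ shows that $c>0$. Take $h=\sqrt c\,h_0$. QED

## B Proof of Lemma 3.2

**(ii) ⇒ (i)** For $z\in\mathcal K$, the number $z^*(E^*PG+G^*P^*E)z$ is either $0$ or $\lambda(Ez)^*(P+P^*)Ez\ge0$. Hence $z^*\Theta z<0$ if $z\ne0$.

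**(i) ⇒ (ii)** Suppose that (ii) fails.

*Separation.* The convex set $\{\Theta+E^*PG+G^*P^*E:\ P+P^*>0\}$ misses the open convex cone of negative definite matrices. So there is a Hermitian $Z\ne0$ such that $Y\mapsto\operatorname{tr}(YZ)$ is nonpositive on the cone and nonnegative on the set. The first property means $Z\ge0$. With $S=GZE^*$, the second gives, by continuity,

$$\operatorname{tr}(\Theta Z)+2\operatorname{Re}\operatorname{tr}(PS)\ge0\qquad\text{whenever }P+P^*\ge0. \tag{9}$$

Take $P=tc\,\xi\xi^*$ with $\xi\in\mathbb C^m$ and $c\in\{1,j,-j\}$, and let $t\to+\infty$. This shows that $\xi^*S\xi$ is real and nonnegative for every $\xi$. Together with the choice $P=0$, it follows that

$$S=S^*\ge0,\qquad\operatorname{tr}(\Theta Z)\ge0. \tag{10}$$

*Splitting.* Write $Z=VV^*$. Multiplying $V$ on the right by a unitary matrix does not change $Z$. Choose one whose last columns span $\ker(EV)$. Then $V=[V_1\ \ V_0]$, where $EV_0=0$ and $R=EV_1$ has a left inverse $T$. (Either block may be empty.) Since $S$ is Hermitian,

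$$S=(GV_1)R^*=R(GV_1)^*. \tag{11}$$

The first expression gives $ST^*=GV_1$, and the second gives $RTS=S$. Therefore

$$GV_1=EV_1\Lambda,\qquad\Lambda=TST^*\ge0. \tag{12}$$

Multiply $V_1$ on the right by a unitary matrix of eigenvectors of $\Lambda$. Each column $z$ of $V_1$ now satisfies $Gz=\lambda Ez$ with $\lambda\ge0$, while each column of $V_0$ satisfies $Ez=0$.

Thus all the columns $z_i$ of $V$ lie in $\mathcal K$, and they are not all zero. By (i),

$$\operatorname{tr}(\Theta Z)=\sum_iz_i^*\Theta z_i<0,$$

which contradicts (10). QED

**Remark** To recover (1), take $E=Y_2+jY_1$, $G=Y_2-jY_1$ and $Z=V=I$. Then $S=Y_2Y_2^*-Y_1Y_1^*\ge0$. The splitting gives an orthonormal basis with $Y_1z_i=j\tau_iY_2z_i$, where $\tau_i=1$ or $\tau_i=(\lambda_i-1)/(\lambda_i+1)$. Put $\Gamma=\sum_ij\tau_iz_iz_i^*$.

## C Proof of Lemma 3.3

Put

$$E=[I\ \ 0],\qquad G=[\mathcal A\ \ \mathcal B],\qquad L=[\mathcal C\ \ \mathcal D],\qquad M=\sigma\operatorname{diag}(-X_D,X_N).$$

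Then (5) is condition (ii) of Lemma 3.2 with $\Theta=L^*ML$. Also $g=\psi^*M\psi$, where

$$\psi(\omega)=\begin{bmatrix}w(\omega)\,v(j\omega)\\ (1-w(\omega))\,v(j\omega)\end{bmatrix}$$

is continuous and nowhere zero on $[a,b]$. It is therefore enough to write $\mathcal K$ as a union of lines $\mathbb Cz(\delta)$, $\delta\in[0,+\infty]$, such that $Lz(\delta)$ is a nonzero multiple of $\psi(\omega(\delta))$.

For $0\le\delta<+\infty$, let

$$z(\delta)=\begin{bmatrix}\delta(I-\delta\mathcal A)^{-1}\mathcal B\\1\end{bmatrix}.$$

This vector spans $\ker(E-\delta G)$. These lines account for the cases $Ez=0$ and $\lambda>0$ in the definition of $\mathcal K$. By (3), extended to $\delta=0$ by continuity, $Lz(\delta)$ equals $(1+W)\psi$ evaluated at $\omega(\delta)$.

The remaining case, $\lambda=0$, gives $\ker G$, which is a line by (H). Let $z(\infty)$ be a limit point of $z(\delta)/\|z(\delta)\|$ as $\delta\to+\infty$. Since $Gz(\delta)=Ez(\delta)/\delta$, this unit vector spans $\ker G$. By continuity, $Lz(\infty)$ is a multiple of $\psi(a)$. The multiple is nonzero:

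- If $\mathcal A$ is invertible, then $z(\delta)$ is bounded, while the last entry of $Lz(\delta)$ is always $1$.
- If $\mathcal A$ is singular, then $z(\infty)=(x,0)$ with $0\ne x\in\ker\mathcal A$, and $\mathcal Cx\ne0$ by (H).

QED

## D Proof of Theorem 3.1

Let $g_k$ be the function $g$ for the $k$th bound.

**(i) ⇒ (iii)** Write $N(s)=c_N^Tv(s)$ and $D(s)=c_D^Tv(s)$ with real vectors $c_N$, $c_D$. Set

$$X_N=c_Nc_N^T+\varepsilon I,\qquad X_D=c_Dc_D^T+\varepsilon I.$$

For $\varepsilon=0$, (4) gives $g_k<0$ on $[a_k,b_k]$. Each $g_k$ is continuous in $(\varepsilon,\omega)$, and there are finitely many compact intervals. So these inequalities persist for some $\varepsilon>0$. Then $X_N>0$ and $X_D>0$, and Lemma 3.3 supplies the $P_k$.

**(iii) ⇒ (ii)** Take $P_N=P_D=0$. Since $[C_b\ \ D_b]$ is invertible, (6) holds.

**(ii) ⇒ (i)** Let $(X,P)$ be either pair in (6). At a vector $(x,u)$, the quadratic form of (6) equals

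$$(C_bx+D_bu)^*X(C_bx+D_bu)+2\operatorname{Re}(x^*Py),\qquad y=A_bx+B_bu.$$

First take $x=(j\omega,\dots,(j\omega)^n)^T$ and $u=1$, with $\omega$ real. Then $x=j\omega y$ and $y^*Py$ is real, so the second term vanishes. Hence $p_X(\omega)>0$.

Next take $x=(0,\dots,0,1)^T$ and $u=0$. Then $y=0$, so $X_{11}>0$. Hence $\deg p_X=2n$.

Lemma 3.1 now gives Hurwitz polynomials $N$ and $D$ of degree $n$ satisfying (7), so $F=N/D$ is admissible. By Lemma 3.3, $g_k<0$ on $[a_k,b_k]$ for every $k$. By (4), $F$ satisfies all the bounds. This also proves the last assertion of the theorem. QED

## E Proof of Theorem 4.1

*Claim: (8) is solvable if and only if $r>0$ on $(0,+\infty)$.*

If (8) holds, then $(1+t)^dr(t)\ge\varepsilon t^d>0$ for $t>0$.

Conversely, let $r>0$ on $(0,+\infty)$. Since $r$ is a nonzero polynomial of degree at most $d$, the positive function $(1+1/t)^dr(t)$ has limits in $(0,+\infty]$ at both ends. It is therefore bounded below by some $\varepsilon>0$. Thus $f=(1+t)^dr-\varepsilon t^d$ is nonnegative on $[0,+\infty)$.

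The positive roots of a nonzero such $f$ have even multiplicity. So $f$ is a product of a nonnegative constant, factors $t+c$ with $c\ge0$, and factors $(t-\alpha)^2+\beta^2$ with $\alpha$, $\beta$ real. Each factor has the form $s_0+ts_1$, with $s_0$ and $s_1$ sums of squares, and products preserve this form. Hence $f=s_0+ts_1$.

Leading terms cannot cancel, and $\deg f\le2d$, so the polynomials being squared have degree at most $d$. Summing the outer products of their coefficient vectors gives $S_0$ and $S_1$. This proves the claim.

Whenever (7) holds with $D$ Hurwitz, positivity of $r_k$ on $(0,+\infty)$ is exactly (2) on $(a_k,b_k)$.

**(i) ⇒ (ii)** Multiply $N$ and $D$ by $(s+1)^{n-\deg D}$, so that $\deg D=n$. Take $X_N=c_Nc_N^T$ and $X_D=c_Dc_D^T$, with the coefficient vectors of Appendix D. Then $(X_D)_{11}>0$, the polynomials $p_{X_N}$ and $p_{X_D}$ are positive on $\mathbb R$, and each $r_k$ is positive on $(0,+\infty)$. Apply the claim.

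**(ii) ⇒ (i)** By the claim and the conditions at $0$, the even polynomials $p_{X_N}$ and $p_{X_D}$ are positive on $\mathbb R$. Moreover $\deg p_{X_N}\le2n=\deg p_{X_D}$. Lemma 3.1 gives an admissible $F$ satisfying (7). By the claim again, each $r_k$ is positive on $(0,+\infty)$, so $F$ meets the bounds. QED
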